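# Optimal Decision Rules for Serial Supply Chains with Total Chance Constraints and Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $n$-period E model is considered in which goods pass through a series of stocking points. Each period imposes an unconditional constraint on the probability of shortage, on the fill rate, or on both. Demands are independent, nonnegative, and backlogged, with log-concave densities that may change over time. Lead times are fixed, capacities are unlimited, and holding stock costs no more upstream than downstream.

It is shown that, if the problem is feasible at finite cost, a nonrandomized echelon base-stock rule minimizes expected holding and backlog cost among all decision rules. With nonincreasing setup costs for outside orders, a finite lottery of such rules with $(s,S)$ ordering at the top is optimal. The Clark–Scarf theorem is thereby carried over to these nonconvex service constraints.

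For one stocking point, with probability constraints only and no setup or backlog costs, the problem reduces to one-variable problems solved forward in time.

## 1. INTRODUCTION

Charnes and Kirby [1] studied an $n$-period E model in which each period contributes a chance constraint and a sign constraint. Their probabilities are *total*, that is, averaged over all histories. For independent random variables and slack sign constraints they reduced the model to $n$ problems in one variable. For tight sign constraints they gave necessary conditions, and they noted that their discontinuous rules resemble $(s,S)$ policies. They did not determine an optimal $n$-period rule in that case.

This paper determines the form of the optimal rule for storage problems, the setting in which chance-constrained programming arose [2]. The system is the serial chain of Clark and Scarf [3]. Their theorem, Scarf's $(s,S)$ theorem [4], and later proofs such as [5] rest on convex or linear shortage costs. A total chance constraint contributes a nonconvex term to the Lagrangian, so those arguments do not apply.

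Work on service constraints has mostly taken one of three courses.

- The constraint is imposed conditionally on each history, which makes it a lower bound on stock [6–8]. This is a stronger requirement.
- The form of the rule is prescribed in advance [9–11].
- The system is assumed stationary. Van Houtum and Zijm [12] relate service models to penalty models. Axsäter [13], building on Chen [14], finds optimal policies for a stationary serial system with a fill-rate constraint, under additional assumptions.

The last of these is the closest result known to me. For a single stocking point, nonconvex costs have been treated for special densities by Karlin [15], Porteus [16], and Aneja and Noori [17]. I know of no earlier optimality theorem for nonstationary serial systems under total probability or fill-rate constraints.

Nonstationarity is the source of the difficulty. Stock sent forward for one period may exceed what is wanted in the next, and it cannot be sent back. Marginal costs therefore become sums of terms belonging to different periods, and a sum of functions with one sign change can have many. Section 3 overcomes this by constructing a larger family of functions, called towers, in which a single sign change survives each step of the recursion.

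Under the assumptions of Sec. 2, which include independent log-concave demands, Theorem 2 gives the main result and Theorem 3 adds setup costs. Section 6 solves the one-stage problem explicitly when only holding costs and probability constraints are present. For zero lead time the solution allows both constraints of [1] to be tight. Section 7 shows that log-concavity is necessary among positive continuous densities of finite mean, if nonlinear holding costs are admitted. Dependent demands and arbitrary triangular matrices are not treated.

## 2. STATEMENT OF THE PROBLEM

Goods move from an outside supplier through stages $N,\ldots,1$ to the customers. A shipment to stage $k$ takes an integer number $L_k$ of periods, with $L_1\ge0$ and $L_k\ge1$ for $k\ge2$. In period $t$, shipments are received and dispatched, and then the demand $b_t$ is observed. Unfilled demand waits and is served first.

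Put $m_k=1+L_1+\cdots+L_k$ and $M=m_N$. After the decisions of period $t$, a unit is at *level* $m$ if the earliest period in which it can be sold is $t+m-1$. Let $Y_t^m$ be the stock at levels $1,\ldots,m$ less the backlog, and write

$$x_{t+1}^m=Y_t^m-b_t,\qquad I_t=Y_t^1-b_t,\qquad Z_t^m=x_t^{m+1}-Y_t^m\quad(m<M).$$

Thus $Y_t^{m_k}$ is the echelon inventory position of stage $k$, and $I_t$ is the closing net stock of stage 1. The quantity $Z_t^m$ is the stock kept from entering level $m$. It can be positive only if $m=m_k$ with $k<N$, when it is the stock left at stage $k+1$. These levels will be called *gates*.

The outside order is $Y_t^M-x_t^M$. We take $n\ge M$ and allow no order after period $n_0=n-M+1$, since it could not be sold in time.

The problem is to minimize

$$J=E\sum_{t=1}^n\Big[C_t(I_t)+\sum_{\text{gates }m}h_t^mZ_t^m+K_t\mathbf 1\{Y_t^M>x_t^M\}\Big]$$

subject, for $t=1,\ldots,n$, to

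$$\begin{gathered}
P(I_t\ge0)\ge\alpha_t,\qquad E\big(b_t-(Y_t^1)^+\big)^+\le(1-\gamma_t)Eb_t,\\
x_t^m\le Y_t^m\le x_t^{m+1}\ \text{at gates},\qquad Y_t^m=x_t^{m+1}\ \text{at other }m<M,\qquad Y_t^M\ge x_t^M.
\end{gathered}\tag{1}$$

Here $\alpha_t,\gamma_t\in[0,1]$, and the last line holds with probability one. Problem 1 is studied under six assumptions.

(a) The $b_t$ are independent and nonnegative, with log-concave densities $f_t$ and distribution functions $F_t$. We take $f_t$ right-continuous. Such densities are bounded, vanish at infinity, and have finite means.

(b) $C_t$ is Lipschitz, with $C_t(0)=0$, $C_t'\le0$ on $(-\infty,0)$, and $C_t'\ge c_t>0$ on $(0,\infty)$. It need not be convex.

(c) The rates $h_t^m$ are positive, and holding is no dearer upstream. Precisely, $h_t^m\le c_{t+m-1}$ for each gate $m$, and $h_t^m\le h_{t+i}^{m-i}$ for gates $m-i<m$, whenever the periods involved are at most $n$.

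(d) $K_1\ge\cdots\ge K_n\ge0$.

(e) The initial state $x_1^1\le\cdots\le x_1^M$ is given. Decisions in period $t$ are measurable functions of $b_1,\ldots,b_{t-1}$ and of a random seed independent of the demands.

(f) Some rule satisfies the constraints with $J<\infty$.

A *rule* will always satisfy the last line of Eq. 1. Let $q\le2n$ be the number of service constraints with a positive $\alpha_t$ or $\gamma_t$, and write them as $R\le0$ with $R\in\mathbb R^q$. Each component of $R$ is the expectation of a bounded continuous function of some $Y_t^1$.

An *echelon base-stock rule* is given by constants $S_t^m\in[0,\infty]$ at the gates and $S_t^M\in[0,\infty)$ for $t\le n_0$, through

$$Y_t^m=\min\{x_t^{m+1},\max(x_t^m,S_t^m)\},\qquad Y_t^M=\max(x_t^M,S_t^M).\tag{2}$$

For every rule and every $t\le n_0$, the definitions telescope to

$$Y_t^M=\sum_{i=1}^{M-1}Z_{t+i}^{M-i}+I_{t+M-1}+\sum_{i=0}^{M-1}b_{t+i}.\tag{3}$$

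Hence, if $h_*>0$ is the least of all the $c_t$ and the rates at gates,

$$E(Y_t^M)^+\le J/h_*+\sum_{j=1}^nEb_j.\tag{4}$$

Goods in transit are not charged. A constant purchase price can be included if the final backlog is charged at least that price: by Eq. 3 with $t=n_0$, it changes only $C_n$ and the rates $h_{n_0+i}^{M-i}$, and it preserves (b) and (c).

When $K_t=\gamma_t=0$ and $C_t(z)=c_tz^+$, introducing a variable for $I_t^+$ makes Problem 1 a linear block triangular E model.

## 3. SOLUTION OF THE $t$th SUBPROBLEM

Until Sec. 5, let $K_t=0$. Fix a vector $\nu\ge0$ of multipliers, with components $\lambda_t$ and $\mu_t$ for the two constraints of period $t$. Absent constraints receive multiplier zero. Up to a constant, $J+\nu\cdot R$ is obtained from $J$ by replacing $C_t(I_t)$ with $\ell_t(Y_t^1)$, where

$$\ell_t(y)=EC_t(y-b_t)+\lambda_t(1-F_t(y))+\mu_tE(b_t-y^+)^+.$$

Write $T_tu(y)=Eu(y-b_t)$. Then $\ell_t$ is an indefinite integral of

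$$e_t=T_tC_t'-\lambda_tf_t-\mu_t(1-F_t)\mathbf 1_{[0,\infty)}.$$

Set $h_t^M=0$, and set $h_t^m=\infty$ if $m<M$ is not a gate. Let $\bar h_t^m$ be the least of $c_{t+m-1}$ and the numbers $h_{t+i}^{m-i}$, $0\le i<m$, omitting periods after $n$. By this definition and assumption (c),

$$\begin{gathered}
\bar h_t^1\le c_t,\qquad \bar h_t^m\le\bar h_{t+1}^{m-1}\le h_{t+1}^{m-1}\quad(m\ge2,\ t<n),\\
\bar h_t^m=h_t^m\quad\text{at gates and at }m=M.
\end{gathered}\tag{5}$$

Choose factors $\theta_t\in[0,1]$. They will equal 1 except in Sec. 5. Starting from zero functions at time $n+1$, define backward

$$\begin{aligned}
g_t^1&=e_t+T_td_{t+1}^1,&\qquad g_t^m&=T_td_{t+1}^m\quad(m\ge2),\\
p_t^M&=\theta_t(g_t^M)^+,& p_t^m&=(g_t^m-h_t^m)^+\quad(m<M),\\
d_t^1&=p_t^1,& d_t^m&=p_t^m+\min(g_t^{m-1},h_t^{m-1})\quad(m\ge2).
\end{aligned}\tag{6}$$

For $\theta_t=1$ this is the recursion of Clark and Scarf, written for marginal costs. It has to be shown that it remains valid without convexity.

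The $g_t^m$ with $m<M$ do not depend on the factors, and neither does

$$a_t=g_t^M-T_tp_{t+1}^M.$$

Three properties follow from Eq. 6 by backward induction.

(i) All the functions are bounded, and they are nonpositive on $(-\infty,0)$.

(ii) At each point, $g_t^m$ and $p_t^m$ are continuous and nonincreasing in $\nu$. They are continuous and nondecreasing in the factors.

(iii) If $t+m-1>n$, then $g_t^m=0$. If $t\le n_0$, then $g_t^M\ge a_t$ and $\liminf_{y\to\infty}a_t(y)\ge h_*$.

For the last assertion, start from $\liminf e_t\ge c_t$, discard the nonnegative terms $p$, and apply Fatou's lemma at each level.

Say that $w$ *crosses upward* if $w(y)>0$ implies $w(y')\ge0$ for all $y'>y$. A *crossing point* of $w$ is an $S\in[0,\infty]$ such that $w\le0$ to the left of $S$ and $w\ge0$ to the right. If $w$ crosses upward and is nonpositive on $(-\infty,0)$, its crossing points form a closed interval containing $\inf\{y:w(y)>0\}$.

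Write $w\succeq_yv$ if $w(y)=v(y)$ and $w\ge v$ on $(y,\infty)$. This relation is transitive. It is preserved by positive parts and by nonnegative linear combinations.

The first lemma is a form of the classical variation-diminishing property [18].

**Lemma 1.** Let $f$ be a log-concave density. Let $\sigma_-,\sigma_+$ be measures with $z\le z'$ for $(\sigma_-\times\sigma_+)$-almost all $(z,z')$, and suppose $A_\pm(y)=\int f(y-z)\,\sigma_\pm(dz)$ are finite. Then $A=A_+-A_-$ crosses upward, and for each $y$ there is $\rho\in[0,1]$ with $A^+\succeq_y\rho A_+$.

In particular, if a bounded Borel function $v$ crosses upward, so does $T_tv$, and for each $y$ there is $\rho\in[0,1]$ with $(T_tv)^+\succeq_y\rho\,T_t(v^+)$.

*Proof.* Log-concavity gives

$$f(y-z')f(y'-z)\le f(y-z)f(y'-z')\qquad(y\le y',\ z\le z').\tag{7}$$

Integration yields $A_+(y)A_-(y')\le A_-(y)A_+(y')$. If $A(y)>0$, it follows that $A(y')\ge\rho A_+(y')$ with $\rho=A(y)/A_+(y)$. If $A(y)\le0$, take $\rho=0$. ∎

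Let $u=(u^1,\ldots,u^M)$ be a vector of functions. The *$t$-towers over $u$* are defined downward from level $M$. A $t$-tower at level $m$ is any function

$$w=u^m-\eta+\sum_i\rho_iw_i^+,\qquad 0\le\eta\le\bar h_t^m,\quad\rho_i\ge0,\quad\sum_i\rho_i\le1,\tag{8}$$

where $\eta$ is a finite constant and the $w_i$ are finitely many $t$-towers at level $m+1$. The sum may be empty, and at level $M$ it must be. By (i), towers over $g_t$ or $d_{t+1}$ are nonpositive on $(-\infty,0)$.

The next two lemmas carry towers through the minimization and the expectation, respectively.

**Lemma 2.** Let $t<n$. If all $(t+1)$-towers over $g_{t+1}$ cross upward, so do all $t$-towers over $d_{t+1}$ at levels $m\ge2$.

*Proof.* Omit the subscript $t+1$. Such a tower has the form

$$w=p^m+\min(g^{m-1},h^{m-1})-\eta+\sum_i\rho_iw_i^+.$$

Put $\hat w=w+p^{m-1}$. Wherever $p^{m-1}>0$, Eq. 5 gives $w\ge h^{m-1}-\eta\ge0$. Consequently

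$$\hat w^+=w^++p^{m-1},\qquad\hat w^-=w^-.\tag{9}$$

We show by downward induction on $m$ that $\hat w$ is a $(t+1)$-tower over $g$ at level $m-1$. Applying Eq. 9 to each $w_i$ gives

$$\hat w=g^{m-1}-\eta+\Big(1-\sum_i\rho_i\Big)p^m+\sum_i\rho_i\hat w_i^+.$$

The $\hat w_i$ are towers at level $m$ by induction. If $m$ is a gate or $m=M$, then $p^m$ is a multiple, with factor in $[0,1]$, of the positive part of the tower $g^m-h^m$. Otherwise $p^m=0$. Finally $\eta\le\bar h_{t+1}^{m-1}$. Thus $\hat w$ has the form of Eq. 8.

It follows that $\hat w$ crosses upward. By Eq. 9, $\hat w$ is positive where $w$ is positive and negative where $w$ is negative. Hence $w$ crosses upward too. ∎

**Lemma 3.** If all $t$-towers over $d_{t+1}$ at levels $m\ge2$ cross upward, so do all $t$-towers over $g_t$.

*Proof.* Fix $y$. We first show, by downward induction, that for each tower $w$ over $g_t$ there is a tower $v$ over $d_{t+1}$, at the same level $m$, such that

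$$w\succeq_yT_tv\quad(m\ge2),\qquad w\succeq_ye_t+T_tv\quad(m=1).\tag{10}$$

Write $w$ as in Eq. 8 and let $v_i$ correspond to $w_i$. Each $v_i$ lies at level $m+1\ge2$, so it crosses upward. Lemma 1 gives $\rho_i'\in[0,1]$ with

$$w_i^+\succeq_y(T_tv_i)^+\succeq_y\rho_i'\,T_t(v_i^+).$$

Therefore $v=d_{t+1}^m-\eta+\sum_i\rho_i\rho_i'v_i^+$ satisfies Eq. 10.

Now suppose $w(y)>0$, so that $y\ge0$. If $m\ge2$, then $T_tv$ crosses upward, and Eq. 10 gives $w\ge0$ to the right of $y$.

If $m=1$, then $v+\eta$ is nonnegative and vanishes on $(-\infty,0)$, and $\eta\le c_t$. Hence

$$u=C_t'+v-\mu_t\mathbf 1_{(-\infty,0)}$$

is nonpositive on $(-\infty,0)$ and nonnegative on $(0,\infty)$. On $[0,\infty)$ we have $e_t+T_tv=T_tu-\lambda_tf_t$. The right side crosses upward by Lemma 1, with $\sigma_+=u^+dz$ and $\sigma_-=u^-dz+\lambda_t\delta_0$. Again $w\ge0$ to the right of $y$. ∎

**Theorem 1**

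Assume (a)–(c) and (e). For all multipliers and factors, $g_t^m-h_t^m$ crosses upward at every gate and at $m=M$. If all $K_t=0$ and all $\theta_t=1$, any choice of crossing points $S_t^m$ in Eq. 2 gives a rule that minimizes $J+\nu\cdot R$ over all rules.

*Proof.* Towers over $d_{n+1}=0$ are nonpositive constants. Lemmas 3 and 2, applied alternately, show that all $t$-towers over $g_t$ cross upward. By Eq. 5 these include the functions named. By (iii), the crossing points at level $M$ are finite for $t\le n_0$.

Now let all $\theta_t=1$. We prove backward that the least Lagrangian cost from period $t$ onward is

$$V_t(x)=\text{const}+\sum_{m=1}^M\int_0^{x^m}d_t^m.$$

If this holds for $t+1$, the $t$th subproblem is to minimize

$$\sum_{m=1}^M\int_0^{Y^m}g_t^m+\sum_{\text{gates }m}h_t^m(x^{m+1}-Y^m),\tag{11}$$

which separates by levels. At a gate, omit the indices on $g$ and $h$. The corresponding term is

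$$\begin{aligned}
hx^{m+1}+\int_0^{Y^m}(g-h)
&\ge hx^{m+1}+\int_0^{x^m}(g-h)^+-\int_0^{x^{m+1}}(g-h)^-\\
&=\int_0^{x^m}(g-h)^++\int_0^{x^{m+1}}\min(g,h).
\end{aligned}$$

Equality holds if $g\le h$ on $(x^m,Y^m)$ and $g\ge h$ on $(Y^m,x^{m+1})$. Equation 2 ensures this.

Any other level $m<M$ contributes $\int_0^{x^{m+1}}g_t^m$. At level $M$, Eq. 2 attains the minimum, which is a constant plus $\int_0^{x^M}(g_t^M)^+$. For $t>n_0$ this term is zero by (iii). Collecting terms gives Eq. 6.

Since the one-period costs are nonnegative and the demands are independent, the resulting Bellman inequalities can be summed along any rule. They are equalities along the rule of Eq. 2. ∎

## 4. THE $n$-PERIOD PROBLEM

A separation argument would now give an optimal lottery of base-stock rules. Because the crossing points form intervals, the lottery can be avoided. Let $v^*$ be the infimum in Problem 1, and let

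$$D(\nu)=\min(J+\nu\cdot R)$$

over all rules. Clearly $D(\nu)\le v^*$.

**Theorem 2**

Assume (a)–(f), with all $K_t=0$. Then a nonrandomized echelon base-stock rule is optimal for Problem 1 among all decision rules. Moreover $v^*=\sup_{\nu\ge0}D(\nu)$.

*Proof.* Fix $\Lambda>0$. By (ii) and (iii) there is $B<\infty$ such that $g_t^M(y)>0$ for all $y>B$, $t\le n_0$, and $\nu\in[0,\Lambda]^q$. Let $\mathcal S$ be the set of parameter vectors with entries in $[0,\infty]$ at the gates and in $[0,B]$ at level $M$. Identifying $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism makes $\mathcal S$ a compact box.

The set $\Sigma(\nu)$ of vectors of crossing points is a nonempty closed box in $\mathcal S$. Its graph is closed. Indeed, let $\nu_j\to\nu$, and let corresponding crossing points $S_j$ converge to $S$. Any $y<S$ is eventually less than $S_j$, so (ii) gives $g_t^m(y)\le h_t^m$ in the limit. The argument for $y>S$ is the same.

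For each demand path, the positions in Eq. 2 are continuous in $S\in\mathcal S$. Hence $R(S)$ is continuous. The correspondence

$$(S,\nu)\longmapsto\Sigma(\nu)\times\operatorname*{arg\,max}_{\nu'\in[0,\Lambda]^q}\nu'\cdot R(S)$$

therefore maps a compact box into itself, with nonempty convex values and a closed graph. By Kakutani's theorem [19] it has a fixed point $(S_\Lambda,\nu_\Lambda)$. Theorem 1 gives

$$J(S_\Lambda)+\Lambda\sum_{i=1}^qR_i(S_\Lambda)^+=D(\nu_\Lambda)\le v^*.\tag{12}$$

Let $\Lambda\to\infty$. Since $Y_t^M\ge S_t^M$, Eqs. 4 and 12 bound the entries at level $M$ uniformly. A subsequence of $S_\Lambda$ thus converges to an admissible vector $S^*$. Equation 12 gives $R(S^*)\le0$, so $S^*$ is feasible. By Fatou's lemma,

$$v^*\le J(S^*)\le\liminf J(S_\Lambda)\le\sup_\nu D(\nu)\le v^*.\qquad∎$$

The optimal value is thus the supremum of a concave function of at most $2n$ variables. Evaluating that function involves only functions of one variable, however long the chain.

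The stationary problem follows by a lower-bound argument of the kind used by Chen and Zheng [20].

**Corollary 1.** Let the horizon be infinite, the system initially empty, and $K_t=0$. Let the data be independent of $t$ and satisfy (a)–(c). Require the two service constraints only in long-run average, at levels $\alpha,\gamma<1$. Then an echelon base-stock rule with constant parameters minimizes long-run average expected cost. It meets both constraints in every period $t\ge M$.

*Proof.* Call $Y_t^M,Y_{t+1}^{M-1},\ldots,Y_{t+M-1}^1$ the $t$th diagonal. Let $J_t$ be the expected cost of the terms $Z$ and $I$ in Eq. 3, and let $R_t$ be the constraint vector of period $t+M-1$. The requirement is that the averages of the $R_t$ have nonpositive upper limit.

Consider the auxiliary problem with $n=M$, an empty start, and neither constraints nor backlog costs before period $M$. A large first order, forwarded without delay, is feasible. Let $v^*$ and $D$ refer to this problem, and let $S^m$ be the parameters that Theorem 2 assigns to its first diagonal.

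If these parameters are used in every period, then always $x_t^m\le S^m$. Every diagonal therefore has the law of the first. This rule is feasible, and its average cost is at most $v^*$.

Conversely, take any rule and any $t$. Replace each $Y_{t+i}^{M-i}$ by its maximum with $-(b_t+\cdots+b_{t+i-1})$. This increases neither the held stocks, nor the cost at stage 1, nor the shortages. It defines a rule for the auxiliary problem, with the earlier history as random seed and with stock once held forwarded thereafter at no cost. Hence $J_t+\nu\cdot R_t\ge D(\nu)$. Averaging over $t$ and taking the supremum over $\nu$ shows that every feasible rule has lower average cost at least $v^*$. ∎

## 5. AN EXTENSION TO SETUP COSTS

An *echelon $(s,S)$ rule* follows Eq. 2 at the gates. At level $M$ it orders up to $S_t$ if $x_t^M<s_t$, and otherwise orders nothing. Here $-\infty\le s_t\le S_t$ and $0\le S_t<\infty$.

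Say that a bounded Borel function $u$ *$K$-crosses* if $u\le0$ on $(-\infty,0)$ and

$$u(y)>0\quad\text{implies}\quad\int_y^{y'}u\ge-K\ \text{ for all }y'>y.$$

Put $y_*=\inf\{y:u(y)>0\}$. Then $u\le0$ to the left of $y_*$, and

$$\int_y^{y'}u\ge-K\qquad(y_*\le y<y').\tag{13}$$

To see this for $y>y_*$, move the lower limit back to $\sup\{z\le y:u(z)>0\}$, which cannot increase the integral. The bound there, and at $y_*$, follows by continuity.

This is a differential form of Porteus's quasi-$K$-convexity. He proved preservation under one-sided Pólya and uniform densities [16]. The version needed here is proved in Appendix A.

**Lemma 4.** Under (a), if $u$ $K$-crosses, so does $T_tu$.

**Theorem 3**

Assume (a)–(f). Then Problem 1 is solved by an initial lottery over at most $q+1$ echelon $(s,S)$ rules, and $v^*=\sup_{\nu\ge0}D(\nu)$.

*Proof.* It is shown here that, for each $\nu$, an echelon $(s,S)$ rule minimizes $J+\nu\cdot R$. Appendix B deduces the theorem from this.

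For $\tau\in[0,n]$, use the factors $\theta_t=\min\{1,(\tau-t+1)^+\}$ in Eq. 6. Denote the resulting functions at level $M$ by $g_t[\tau]$ and $p_t[\tau]$. They are continuous and nondecreasing in $\tau$, and each $g_t[\tau]$ crosses upward by Theorem 1. Also

$$p_t[0]=0,\qquad g_t[t]=a_t,\qquad p_t[\tau]=g_t[\tau]^+\quad(\tau\ge t).$$

Setup costs affect only level $M$ of Problem 11. The induction in Theorem 1 therefore stands, with $p_t^M$ replaced by the derivative $Q_t$ of

$$W_t(x)=\min\Big\{G_t(x),\ K_t+\inf_{y\ge x}G_t(y)\Big\},\qquad G_t(y)=\int_0^yu_t,\qquad u_t=a_t+T_tQ_{t+1}.$$

We prove backward that $W_t$ is an indefinite integral of a bounded $Q_t$ with three properties:

1. $Q_t\le p_t[n]$.
2. The integral of $Q_t$ over every bounded interval is at least $-K_t$.
3. $Q_t-p_t[\tau]$ $K_t$-crosses for every $\tau$.

For $t>n_0$ all these functions vanish. Let $t\le n_0$ and assume the properties for $t+1$. Using (d) and Lemma 4, we obtain that $u_t\le g_t[n]$, that $u_t-a_t$ has integral at least $-K_t$ over every bounded interval, and that

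$$u_t-g_t[\tau]=T_t(Q_{t+1}-p_{t+1}[\tau])$$

$K_t$-crosses for every $\tau$.

We claim that $u_t-p_t[\tau]$ also $K_t$-crosses. It is nonpositive on $(-\infty,0)$. Suppose $u_t(y)>p_t[\tau](y)$. Then there is $\sigma\in[t,n]$ such that

$$g_t[\sigma](y)>p_t[\tau](y),\qquad\int_y^{y'}(u_t-g_t[\sigma])\ge-K_t\quad(y'>y).\tag{14}$$

If $u_t(y)\le a_t(y)$, take $\sigma=t$. Otherwise $g_t[t](y)<u_t(y)\le g_t[n](y)$, and continuity gives a $\sigma$ with $p_t[\tau](y)<g_t[\sigma](y)<u_t(y)$.

In either case $g_t[\sigma](y)>0$, so $g_t[\sigma]=p_t[\sigma]$ on $[y,\infty)$. The first inequality of Eq. 14 then forces $\sigma>\tau$. Thus $g_t[\sigma]\ge p_t[\tau]$ on $[y,\infty)$, and the second inequality proves the claim.

Taking $\tau=0$ shows that $u_t$ $K_t$-crosses. Furthermore $G_t(y)\ge\int_0^ya_t-K_t\to\infty$ as $y\to\infty$, by (iii). Hence the point $y_*$ of $u_t$ is finite, and $G_t$ has a global minimizer $S_t\ge y_*$. Put

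$$s_t=\inf\{y:G_t(y)\le G_t(S_t)+K_t\}.$$

By Eq. 13, $s_t\le y_*$. Below $s_t$ it is optimal to order up to $S_t$. Between $s_t$ and $y_*$ no order pays, because $G_t$ is nonincreasing there. Above $y_*$ no order pays, by Eq. 13. So the $(s_t,S_t)$ decision is optimal, and $Q_t=u_t\mathbf 1_{[s_t,\infty)}$.

Property 1 follows from $u_t\le g_t[n]$. Property 2 follows from $W_t(x)\le K_t+W_t(x')$ for $x\le x'$. Finally, if $Q_t(y)>p_t[\tau](y)$, then $y\ge s_t$, so $Q_t=u_t$ on $[y,\infty)$. Property 3 therefore follows from the claim. ∎

The lottery cannot be dropped here. Let $n=M=1$, $x_1^1=0$, $\alpha_1=1/2$, and $\gamma_1=0$. A feasible nonrandomized rule must pay $K_1$. Ordering up to $F_1^{-1}(2/3)$ with probability $3/4$ is feasible, and it is cheaper when $K_1$ is large.

## 6. A SINGLE STOCKING POINT

For one stage the reduction to one-variable problems in [1] has a counterpart with tight sign constraints. Let $N=1$ and $L=L_1$. Let $\Phi_t$ be the distribution function of $b_t+\cdots+b_{t+L}$, with density $\varphi_t=T_t\cdots T_{t+L-1}f_{t+L}$.

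Define a base-stock rule forward in time by

$$S_t=\min\{S\ge0:E\,\Phi_t(\max(x_t^M,S))\ge\alpha_{t+L}\},\tag{15}$$

where the law of $x_t^M$ is that produced by $S_1,\ldots,S_{t-1}$.

**Theorem 4**

Assume (a) and (e), with $N=1$, $\gamma_t=0$, and $\alpha_t<1$, and let $\alpha_t=0$ for $t\le L$. Among feasible rules with finite expected stocks, the rule of Eq. 15 minimizes $P(I_t>z)$ simultaneously for every $t$ and every $z\ge0$.

*Proof.* Take $K_t=0$ and any costs in (b) that vanish on $(-\infty,0]$. There are no gates, so Eq. 6 gives

$$g_t^M=k_t-\lambda_{t+L}\varphi_t,$$

where $k_t\ge0$ depends only on later multipliers. We choose the multipliers backward so that each $S_t$ is a crossing point.

If $S_t=0$, take $\lambda_{t+L}=0$. If $S_t>0$, the constraint is tight. Then $\Phi_t(S_t)\le\alpha_{t+L}<1$, and $\Phi_t(S_t)>0$ by minimality. Hence $\varphi_t(S_t)>0$, and we put $\lambda_{t+L}=k_t(S_t)/\varphi_t(S_t)$.

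By Theorem 1, $k_t-\lambda\varphi_t$ crosses upward for every $\lambda\ge0$. Letting $\lambda$ decrease to $\lambda_{t+L}$ shows that $g_t^M\le0$ to the left of $S_t$. Letting it increase to $\lambda_{t+L}$ shows that $g_t^M\ge0$ to the right, which is immediate if $\lambda_{t+L}=0$.

The rule thus minimizes $J+\nu\cdot R$, is feasible, and has $\nu\cdot R=0$. It is therefore optimal for all these costs.

Now fix a period $j$ and a bounded nondecreasing Lipschitz function $\chi$ vanishing on $(-\infty,0]$. Take $C_t(z)=\varepsilon z^++\mathbf 1\{t=j\}\chi(z)$ and let $\varepsilon\to0$. The rule minimizes $E\chi(I_j)$, and indicators of $(z,\infty)$ are increasing limits of such $\chi$. ∎

The optimal $S_t$ thus depends neither on the holding costs nor on any data after period $t+L$.

For $L=0$, negative orders can also be allowed with a prescribed probability. This gives both constraints of [1], for the cumulative matrix:

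$$P\Big(I_0+\sum_{j\le t}X_j\ge\sum_{j\le t}b_j\Big)\ge\alpha_t,\qquad P(X_t\ge0)\ge\beta_t.\tag{16}$$

Write $Y_t=I_{t-1}+X_t$ and $I_t=Y_t-b_t$. Define a rule forward in time as follows. Put $U_1=\infty$, and for $t\ge2$ choose $U_t\in[-\infty,\infty]$ with $P(I_{t-1}\le U_t)=\beta_t$. Set

$$Y_t=\begin{cases}\max(I_{t-1},S_t),&I_{t-1}\le U_t,\\ S_t,&I_{t-1}>U_t,\end{cases}\tag{17}$$

where $S_t$ is the least nonnegative number for which $EF_t(Y_t)\ge\alpha_t$.

**Theorem 5**

Assume (a), $I_0\le0$, $\alpha_t<1$, and $0\le\beta_t\le1$. The rule of Eq. 17 satisfies Eq. 16. Among all nonanticipative rules that do so, it minimizes $P(I_t>z)$ for every $t$ and every $z\ge0$.

*Proof.* Feasibility is immediate. For optimality we use the comparison familiar from tests with monotone likelihood ratio [21]. Mark a competing rule by primes, and assume the assertion for $t-1$; it is trivial at time 0. Put $\delta(y)=P(Y_t'>y)-P(Y_t>y)$.

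For $y<S_t$ we have $\delta(y)\le0$. For $y\ge S_t$ we have $\delta(y)\ge0$, because

$$P(Y_t'>y)\ge\big(P(I_{t-1}'>y)-1+\beta_t\big)^+\ge\big(P(I_{t-1}>y)-1+\beta_t\big)^+=P(Y_t>y).$$

For $z\ge0$,

$$P(I_t'>z)-P(I_t>z)=\int\delta(y)f_t(y-z)\,dy.$$

If $S_t=0$, the integrand is nonnegative. If $S_t>0$, then, as in Theorem 4, the constraint is tight and $f_t(S_t)>0$. Thus $\int\delta f_t\ge0$. Put $\kappa=f_t(S_t-z)/f_t(S_t)$. By Eq. 7, $f_t(y-z)-\kappa f_t(y)$ is nonpositive for $y<S_t$ and nonnegative for $y>S_t$. The integral is therefore at least $\kappa\int\delta f_t\ge0$. ∎

When $S_t<U_t<\infty$, the rule jumps at $U_t$. This exhibits, in an $n$-period solution, the discontinuity that Charnes and Kirby associated with a tight sign constraint.

## 7. DENSITIES THAT ARE NOT LOG-CONCAVE

**Theorem 6**

Let $f$ be a density on $(0,\infty)$ that is positive and continuous, has finite mean, and is not log-concave. There is an instance of Problem 1 with $n=2$, $M=1$, $K_t=\gamma_t=0$, and independent demands of density $f$, satisfying (b)–(f), in which no base-stock rule and no lottery of base-stock rules is optimal. Its holding cost is nonlinear.

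*Proof.* Midpoint concavity of $\log f$ fails, so there are $y>a>0$ with

$$f(y-a)/f(y)>f(y)/f(y+a).\tag{18}$$

Let $C$ vanish on $(-\infty,0]$. Give it slope $\varepsilon+\varepsilon^{-1}$ on $[a,a+\varepsilon]$ and slope $\varepsilon$ elsewhere on $(0,\infty)$. Define $H$ on $[0,1)$ by $H(F(z))=EC(z-b)$. It is continuous, strictly increasing, and unbounded, and

$$H'(F(z))=EC'(z-b)/f(z)\qquad(z>0).$$

As $\varepsilon\to0$, the values at $z=y$ and $z=y+a$ tend to the two sides of Eq. 18. Fix $\varepsilon$ so small that $H$ is not convex.

The convex envelope of $H$ is also unbounded. Hence there are $0\le z_1<z_2<z_3$ and a supporting line of $H$, of slope $\lambda_0>0$, that touches at $F(z_1)$ and $F(z_3)$ but not at $F(z_2)$. For $\lambda>0$ slightly below $\lambda_0$, the function $G(z)=H(F(z))+\lambda(1-F(z))$ satisfies

$$G(z)>G(z_1)\quad(z>z_1),\qquad G(z_2)>G(z_3).$$

Take $C_1=C_2=C$, initial stock above $z_3$, and $\alpha_1=0$. Let $\pi^*$ order nothing in period 1 and move to the least minimizer of $G$ on $[I_1,\infty)$ in period 2. Both the first-period cost and this minimum are nondecreasing in the stock. Hence $\pi^*$ minimizes $J+\lambda P(I_2<0)$.

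Under any rule, $I_1$ has positive density on $(-\infty,z_3)$. A base-stock level $S_2>z_1$ can be strictly improved when $I_1<z_1$. A level $S_2\le z_1$ can be strictly improved when $I_1$ is near $z_2$. Every lottery of base-stock rules therefore has a larger Lagrangian value than $\pi^*$.

Let $\alpha_2$ be the service probability of $\pi^*$. A feasible lottery has no greater probability of shortage than $\pi^*$, so its cost is strictly greater. ∎

## Appendix A. PROOF OF LEMMA 4

Omit the subscript $t$. Suppose $Tu(y)>0$, and let $\Delta>0$. With $\omega(v)=F(v+\Delta)-F(v)$,

$$\int_y^{y+\Delta}Tu=\int u(y-v)\,\omega(v)\,dv.$$

Put $v_0=y-y_*$. Since $u(y-v)\le0$ for $v>v_0$, we have $F(v_0)>0$. Let $\kappa=0$ if $F(v_0)=1$, and let $\kappa=\omega(v_0)/f(v_0)$ otherwise. Put $\psi=\omega-\kappa f$.

Where $f>0$, the ratio $\omega(v)/f(v)=\int_0^\Delta f(v+r)/f(v)\,dr$ is nonincreasing. It follows that $\psi\ge0$ for $v<v_0$ and $\psi\le0$ for $v>v_0$. Hence

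$$\int_y^{y+\Delta}Tu=\kappa\,Tu(y)+\int u(y-v)\psi(v)\,dv\ge\int_{v<v_0}u(y-v)\psi(v)\,dv.\tag{19}$$

Write $\psi=A-B$, where $A(v)=F(v+\Delta)$ and $B=F+\kappa f$. We claim that $B$ is nondecreasing on $(-\infty,v_0)$. This is clear if $\kappa=0$. Otherwise choose $v_1\le v_0$ such that $f$ is nondecreasing up to $v_1$, and positive and nonincreasing on $[v_1,v_0]$. Up to $v_1$ the claim is clear. On $[v_1,v_0]$, $\psi=f\cdot(\omega/f-\kappa)$ is a product of nonnegative nonincreasing functions, so $B=A-\psi$ is again nondecreasing.

On $(-\infty,v_0)$ we have $0\le B\le A\le1$, and so

$$\psi(v)=\int_0^1\mathbf 1\{B(v)\le\xi<A(v)\}\,d\xi.$$

For each $\xi$, the set of $v<v_0$ selected by the indicator is a bounded interval, possibly empty. By Eq. 13 the integral of $u(y-v)$ over it is at least $-K$. Integrating over $\xi$ and using Eq. 19 proves the lemma. ∎

## Appendix B. COMPLETION OF THE PROOF OF THEOREM 3

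Let $\mathcal Z$ be the set of vectors in $\mathbb R^{q+1}$ that are componentwise at least $(J,R)$ for some echelon $(s,S)$ rule.

*The set $\mathcal Z$ is closed.* Take a sequence of such rules with bounded $J$. Pass to a subsequence along which all parameters converge in the extended line, and either all or none of the rules order in period 1. We construct, period by period, a limit rule to which the positions converge almost surely.

At gates use the limiting parameters. If all the rules order in period 1, Eq. 4 shows that the limit $S_1$ is finite, and we take $s_1=S_1$. If none does, take $(s_1,S_1)=(-\infty,0)$.

For $2\le t\le n_0$ the limiting $x_t^M$ has no atoms. The indicators of ordering therefore converge almost surely to that of $\{x_t^M<s_t\}$. If this event has positive probability, Eq. 4 and Fatou's lemma give $S_t<\infty$, and we keep the limiting parameters. Otherwise we use $(-\infty,0)$.

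Along the subsequence, $R$ converges to its value under the limit rule. The costs are nonnegative and lower semicontinuous in the positions, so the limit rule costs at most $\liminf J$. This proves closedness.

*Its convex hull is closed.* Represent each point of a convergent sequence in the hull by $q+2$ points of $\mathcal Z$, and pass to convergent weights. Since $\mathcal Z$ is bounded below, the points with positive limiting weight are bounded and have limits in $\mathcal Z$ along a subsequence. The other terms have nonnegative lower limit. The limit thus dominates a point of the hull, and so belongs to it.

Finally let $v=\sup_\nu D(\nu)\le v^*$. If $(v,0)$ were outside the hull, strict separation would give

$$\nu_0v<\inf(\nu_0J+\nu\cdot R),$$

the infimum being over echelon $(s,S)$ rules. The coefficients are nonnegative because $\mathcal Z$ is closed upward. Since $J\ge0$, we may increase $\nu_0$ slightly and assume it positive. By Sec. 5 the inequality then reads $v<D(\nu/\nu_0)$, a contradiction.

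Some finite lottery is therefore feasible at cost at most $v$. It is optimal, and $v=v^*$. Its weights solve a linear program with $q+1$ constraints besides nonnegativity, and a basic optimal solution has at most $q+1$ positive weights. ∎
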